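# Convergence Rates of Continuous-Time ADMM under Constant Communication Delays with and without Stable Zeros: An Incremental Passivity Approach

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yamashita, Li, and Hatanaka proved that a continuous-time alternating direction method of multipliers with the scattering transformation converges under unknown constant delays, provided that the convex problem is smooth and every primal filter has a stable zero. We remove both conditions and determine the speed of the unchanged algorithm. We assume only that the cost and inequality constraints are finite convex functions and that a primal-dual solution exists. For fixed design parameters, the optimality residual of the integrator states is $O((1+\tau)^{\nu/2}t^{-1/2})$, where $\tau$ is the largest round-trip delay. Here $\nu=3$ if every filter has a stable zero, and $\nu=5$ otherwise. Under an error bound, which holds for linear and convex quadratic programs, convergence is exponential with rate at least of order $(1+\tau)^{-\nu}$. Both values of $\nu$ are sharp. Finally, a time-weighted variant attains the residual $O((1+\tau)/t)$ without knowing the delays.

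**Key Words:** convex optimization, alternating direction method of multipliers, communication delays, passivity, convergence rate.

## 1. Introduction

Many continuous-time optimization algorithms are interconnections of passive systems. They can therefore be protected against delays by the scattering transformation from teleoperation [6]. This was done for consensus-based optimization in [3] and for the alternating direction method of multipliers (ADMM) in [2], in both cases for strictly convex costs.

Strict convexity was later replaced by stable zeros in the primal dynamics, an idea from [5]. The consensus case is treated in [4]. The ADMM case is Theorem 2 of Yamashita, Li, and Hatanaka [1], which is the result closest to ours. It assumes locally Lipschitz gradients, Slater's condition, and a stable zero in every primal filter. Both papers use an invariance principle and give no convergence rate. More general passivity conditions for asymptotic convergence appear in [7].

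In discrete time, other algorithms tolerate bounded time-varying delays [8], with linear rates under strong convexity [9]. Delay-free ADMM has a residual of order $k^{-1/2}$ after $k$ steps, and this order is tight [10],[11]. These results do not say what a delay costs a scattering-based algorithm whose gains were chosen without knowing it. To our knowledge, no rate is available for such an algorithm on general convex problems.

In this paper, we answer this question for the algorithm of [1]. Suppose that the problem data are finite convex functions, that a primal-dual solution exists, and that the delays are constant. Let $T$ be one plus the largest round-trip delay. For fixed design parameters, we prove the following.

- The algorithm converges without differentiability and without stable zeros. Its squared residual is $O(T^\nu/t)$, with $\nu=3$ if all filters have a stable zero and $\nu=5$ otherwise. Under an error bound, it converges exponentially with time constant $O(T^\nu)$ (Theorem 1).
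- Neither value of $\nu$ can be lowered. For the designs covered by [1], with at least two variables and a large common round-trip delay $\tau$, the worst squared residual has exact order $\tau^3/t$ for all $t\ge\tau^3$ (Theorem 2).
- Weighting the messages by time improves the squared residual to $O(T^2/t^2)$ (Theorem 3).

Thus the role of the stable zeros is to lower the delay exponent from five to three.

Several tools come from earlier work. Deriving a rate from a nonincreasing summable quantity, and testing it on nearly parallel subspaces, follows [10]. Our averaging step is a form of the transportation formula for monotone operators [14]. Without zeros, we combine a Zames–Falb multiplier [12] with a channel estimate in the spirit of the mixed-potential method [13]. Weakly damped modes at large delay are studied in [15]. Theorem 3 adapts Halpern's anchoring, analyzed in continuous time in [16],[17] and used under delays in discrete time in [18].

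## 2. Problem Formulation

### 2.1 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\mathcal N_\Omega$ for the normal cone of $\Omega$, and $j$ for the imaginary unit. For a delay vector $\vartheta$, the signal $v(t-\vartheta)$ has components $v_i(t-\vartheta_i)$.

The positive constants $c,C$ depend only on the design parameters of Section 3, and may change from line to line. They do not depend on the problem data, the delays, the initial data, or time. The notation $a\lesssim b$ means $a\le Cb$.

**Fact 1 ([19],[20])** The saddle subdifferential $K$ of a closed proper convex-concave function is maximal monotone. In particular, its graph is closed, and every vector can be written as $w'+\zeta'$ with $\zeta'\in K(w')$.

**Fact 2 ([21])** Suppose that the graph of $K$ is a finite union of polyhedra and $K^{-1}(0)\neq\emptyset$. Then there are $\kappa_0,\delta>0$ such that $\operatorname{dist}(w',K^{-1}(0))\le\kappa_0|\zeta'|$ whenever $\zeta'\in K(w')$ and $|\zeta'|\le\delta$.

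### 2.2 Convex Optimization Problem and ADMM Form

Consider the problem
$$
\text{minimize } f(x)\quad\text{subject to}\quad g(x)\le0,\quad x=z,\quad z\in C_E:=\{z: Az=b\},\tag{1}
$$
where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$. Let $A^+$ be the pseudo-inverse of $A$, and let $P=I-A^+A$ be the projection onto $\ker A$. For $w=(x,\lambda,\mu,z)$, the saddle subdifferential of the Lagrangian is
$$
K(w)=\Big(\partial f(x)+\sum_l\lambda_l\partial g_l(x)+\mu\Big)\times\big(\mathcal N_{\mathbb R^m_{\ge0}}(\lambda)-g(x)\big)\times\{z-x\}\times\big(\mathcal N_{C_E}(z)-\mu\big).\tag{2}
$$
The set of primal-dual solutions is $\mathcal X^*=K^{-1}(0)$.

**Assumption 1** The functions $f,g_1,\dots,g_m$ are convex, and $\mathcal X^*\ne\emptyset$.

This is implied by Assumption 1 of [1], and it is in force throughout. We measure optimality by
$$
\operatorname{res}(w):=\min\big\{(|w-w'|^2+|\zeta'|^2)^{1/2}:\ \zeta'\in K(w')\big\}.\tag{3}
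$$
This function is 1-Lipschitz and vanishes exactly on $\mathcal X^*$. If the gradients are locally Lipschitz, then on bounded sets a multiple of it bounds the usual violation
$$|\nabla f(x)+\nabla g(x)\lambda+\mu|+|\min(\lambda,-g(x))|+|x-z|+|Az-b|+|P\mu|.$$

## 3. Continuous-Time ADMM and Its Incremental Passivity

We first recall the algorithm of [1], with subgradients in place of gradients. Its design parameters are $\alpha_\lambda,\alpha_\mu,\alpha_c,\beta,\rho>0$ and the primal filters
$$
M_i(s)=\sum_{k=1}^{n_i}\frac{c_{ik}}{s+a_{ik}}+d_i,\qquad 0=a_{i1}<\dots<a_{in_i},\quad c_{ik}>0,\quad d_i\ge0.
$$
The filter $M_i$ has a stable zero exactly when $n_i\ge2$ or $d_i>0$. We set $\nu=3$ if this holds for every $i$, and $\nu=5$ otherwise.

The state $\chi=(\xi,\lambda,\mu,y_c)$ obeys
$$
\dot\xi_{ik}=-a_{ik}\xi_{ik}+c_{ik}u_i,\quad \dot\lambda=\alpha_\lambda\beta p,\quad\dot\mu=\alpha_\mu e,\quad\dot y_c=\alpha_cPv_c,\tag{4}
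$$
with $\lambda(0)\ge0$ and $y_c(0)\in C_E$. We abbreviate (4) as $\dot\chi=F$. The agent's signals satisfy
$$
\begin{gathered}
x_i=\sum_k\xi_{ik}+d_iu_i,\qquad p=\max(-\lambda/\beta,\,g(x)),\qquad\lambda^+=\lambda+\beta p,\\
e=x-v_a,\qquad y_a=\mu+\rho e,\qquad -u-y_a\in\partial f(x)+\sum_l\lambda_l^+\partial g_l(x).
\end{gathered}\tag{5}
$$
In [1], the coordinator is written as $\dot z=\alpha_c(A^+(b-Az)+Pv_c)$, $y_c=Pz+A^+b$. This gives the last equation of (4), and $z-y_c$ decays as $e^{-\alpha_ct}$.

The scattering transformation defines the sent waves $s_a,s_c$ and the received waves $r_a,r_c$ by
$$
s_a=\frac{v_a+y_a}{\sqrt2},\quad r_a=\frac{v_a-y_a}{\sqrt2},\quad s_c=\frac{y_c-v_c}{\sqrt2},\quad r_c=\frac{y_c+v_c}{\sqrt2}.\tag{6}
$$
The channel has constant delays $\tau_{ac},\tau_{ca}\in\mathbb R^n_{\ge0}$:
$$
r_c(t)=s_a(t-\tau_{ac}),\qquad r_a(t)=s_c(t-\tau_{ca}).\tag{7}
$$
For $t<0$, the waves $s_a,s_c$ are arbitrary bounded Borel functions. Put $\tau_i=\tau_{ac,i}+\tau_{ca,i}$ and $T=1+\max_i\tau_i$. A solution has $\chi$ locally absolutely continuous, satisfies (4) almost everywhere, and satisfies (5)–(7) for all $t\ge0$.

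**Lemma 1** A solution exists on $[0,\infty)$. Its state is unique, and its signals are locally bounded. Moreover, (5) and (6) determine $(x,s_a)$ as a continuous function of $(\chi,r_a)$.

*Proof.* See the Appendix. $\square$

Our rates are stated for the vector of integrator states
$$w(t):=\big((\xi_{i1})_{i=1}^n,\lambda,\mu,y_c\big)(t).$$
By (5), we have $\lambda^+\ge0$, $g(x)\le p$, and $\lambda^{+\top}(p-g(x))=0$. Hence
$$
\zeta:=(-u,\,-p,\,y_c-x,\,-Py_a)\in K(w^+),\qquad w^+:=(x,\lambda^+,y_a,y_c).\tag{8}
$$

The full state $X(t)$ consists of $\chi(t)$ and the waves in transit. It has the Hilbert norm
$$
\begin{aligned}
\|X(t)\|^2={}&\sum_{i,k}\frac{\xi_{ik}^2}{c_{ik}}+\frac{|\lambda|^2}{\alpha_\lambda\beta}+\frac{|\mu|^2}{\alpha_\mu}+\frac{|y_c|^2}{\alpha_c}\\
&+\sum_i\int_{-\tau_{ac,i}}^0s_{a,i}(t+\sigma)^2d\sigma+\sum_i\int_{-\tau_{ca,i}}^0s_{c,i}(t+\sigma)^2d\sigma .
\end{aligned}
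$$
Each $w^*\in\mathcal X^*$ gives a constant solution, whose state we denote by $X^*$. In it, $\xi_{i1}=x_i^*$, $v_a=y_c=x^*$, $\lambda=\lambda^*$, and $\mu=y_a=v_c=\mu^*$, while $u,p,e$ and $\xi_{ik}$ for $k\ge2$ vanish.

**Lemma 2** Let $\Delta$ denote the difference of two solutions. Then, almost everywhere,
$$
\frac{d}{dt}\|\Delta X\|^2=-2\Theta-2D,\tag{9}
$$
where
$$
\begin{aligned}
\Theta&:=\Delta\zeta^\top\Delta w^+=-\Delta x^\top(\Delta u+\Delta y_a)-\Delta p^\top\Delta\lambda^+\ge0,\\
D&:=\sum_id_i\Delta u_i^2+\sum_{i,k}\frac{a_{ik}}{c_{ik}}\Delta\xi_{ik}^2+\beta|\Delta p|^2+\rho|\Delta e|^2 .
\end{aligned}
$$

*Proof.* See the Appendix. $\square$

This is an incremental version of [1, Lemma 6]. We apply it to a solution and its own shift by $h\in[0,1]$, and write $\Theta_h$ for the resulting $\Theta$. For fixed $t$, let $\langle v\rangle=\int_t^{t+1}v(\sigma)d\sigma$.

**Lemma 3** Consider locally bounded measurable signals satisfying (5), (6), and $y_c\in C_E$. Suppose that, for some $\eta\ge0$,
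$$
|\langle\chi\rangle-\chi(t)|+|\langle F\rangle|\le\eta,\quad|\langle s_a-r_c\rangle|+|\langle s_c-r_a\rangle|\le\sqrt T\eta,\quad\int_0^1\langle\Theta_h\rangle dh\le\eta^2.\tag{10}
$$
Then $\operatorname{res}(w(t))\lesssim\sqrt T\eta$ and $|\xi_{ik}(t)|\lesssim\eta$ for $k\ge2$. For every $w^*\in\mathcal X^*$, we also have
$$|\langle s_a\rangle-s_a^*|+|\langle s_c\rangle-s_c^*|\lesssim|w(t)-w^*|+\sqrt T\eta.$$

*Proof.* See the Appendix. $\square$

## 4. Convergence Rates under Delays

### 4.1 Upper Bounds

Define
$$
V(t):=\min_{w^*\in\mathcal X^*}\|X(t)-X^*\|^2,\qquad R^2:=V(0)/T .
$$
By Lemma 2, $V$ is nonincreasing. The division by $T$ makes $R$ a delay-independent measure of the initial error, since
$$R^2\lesssim|\chi(0)-\chi^*|^2+\sum_i\Big(\sup_{t<0}|s_{a,i}-s^*_{a,i}|^2+\sup_{t<0}|s_{c,i}-s^*_{c,i}|^2\Big).$$

The waves may be discontinuous, so we measure the speed of a solution by finite differences:
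$$
N(t):=\|X(t+1)-X(t)\|^2+\int_0^1\|X(t+h)-X(t)\|^2dh .
$$

**Lemma 4** The function $N$ is nonincreasing. For all $t\ge0$ and $w^*\in\mathcal X^*$,
$$
\operatorname{res}(w(t))^2\lesssim TN(t),\qquad\|X(t)-X^*\|^2\lesssim T|w(t)-w^*|^2+T^2N(t).\tag{11}
$$

*Proof.* Lemma 2 gives the monotonicity and the bound $2\langle\Theta_h\rangle\le\|X(t+h)-X(t)\|^2$. Also $\langle F\rangle=\chi(t+1)-\chi(t)$. Thus the first and third conditions in (10) hold with $\eta=C\sqrt{N(t)}$.

Let $v$ be a component of $s_a$ or $s_c$, with one-way delay $\vartheta$. Put $\bar v(\sigma)=\int_\sigma^{\sigma+1}v$, and let $\delta_h$ be the $L^2$ norm of $v(\cdot+h)-v$ on $[t-\vartheta,t]$. Since $\dot{\bar v}=v(\cdot+1)-v$,
$$|\bar v(t)-\bar v(\sigma)|\le\sqrt T\delta_1\qquad(t-\vartheta\le\sigma\le t).$$
Taking $\sigma=t-\vartheta$ gives the second condition in (10). The same bound and Jensen's inequality give
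$$
\int_{t-\vartheta}^t|v-v^*|^2\le3\int_0^1\delta_h^2dh+3T^2\delta_1^2+3T|\bar v(t)-v^*|^2 .
$$
Summing over the components and applying Lemma 3 proves (11). $\square$

The next lemma is the central estimate. If $M_i$ is a pure integrator, $D$ contains no term that measures the motion of $x_i$, so passivity has to be supplemented.

**Lemma 5** We have $\int_0^\infty N(t)dt\lesssim T^{\nu-2}V(0)$.

*Proof.* Choose $w^*$ attaining $V(0)$, put $B=\sqrt{V(0)}$, and fix $t_1>T+1$. For each signal $v$, let $\tilde v=v-v^*$ on $[0,t_1]$ and $\tilde v=0$ elsewhere. Write $\|\cdot\|_2$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\mathbb R)$.

Let $G$ be convolution with $e^{-t}1_{t\ge0}$, and let $H=I-G$. The multiplier of $H$, also written $H$, is $j\omega/(1+j\omega)$. Both operators have norm at most one. Put $q=H\tilde x$. Steps 1–3 prove
$$
\|q\|_2^2\lesssim T^{\nu-3}B^2.\tag{12}
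$$

*Step 1: consequences of passivity.* Lemma 2 gives $\|X(t)-X^*\|\le B$. It also bounds the $L^2$ norms of $\tilde e$, $\tilde p$, $d_i\tilde u_i$, and $\tilde\xi_{ik}$ for $k\ge2$ by $CB$. For a component $v$ of $\chi$, integration by parts gives
$$
\|H\tilde v-G(\dot v1_{[0,t_1]})\|_2\le|\tilde v(0)|+|\tilde v(t_1)|\lesssim B.\tag{13}
$$
Applying this to $\lambda$ and $\mu$, we obtain
$$
\|H\tilde\lambda\|_2+\|H\tilde\mu\|_2+\|H\tilde\lambda^+\|_2+\|H\tilde y_a\|_2\lesssim B.\tag{14}
$$
Truncation changes (7) only by the waves in transit at times $0$ and $t_1$. Hence
$$
\|\tilde r_c-\tilde s_a(\cdot-\tau_{ac})\|_2+\|\tilde r_a-\tilde s_c(\cdot-\tau_{ca})\|_2\lesssim B.\tag{15}
$$

If $M_i$ has a stable zero, then $\|G\tilde u_i\|_2\lesssim B$. This is immediate when $d_i>0$. Otherwise it follows from $c_{i2}u_i=\dot\xi_{i2}+a_{i2}\xi_{i2}$ and (13). Applying (13) to $\xi_{i1}$ now gives $\|q_i\|_2\lesssim B$. This proves (12) when $\nu=3$.

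*Step 2: a multiplier inequality.* Let $(x',p')$ satisfy $g(x')\le p'$. By (5) and $\lambda^{+\top}g(x)=\lambda^{+\top}p$,
$$
f(x')+\lambda^{+\top}p'\ge f(x)+\lambda^{+\top}p-(u+y_a)^\top(x'-x).
$$
Extend all signals by their equilibrium values outside $[0,t_1]$, which preserves (5). Put $\ell=f(x)-f(x^*)+\mu^{*\top}\tilde x+\lambda^{*\top}\tilde p$. Taking $(x',p')=(x,p)(t-h)$ gives, for all real $t$ and $h>0$,
$$
\ell(t)-\ell(t-h)\le-(\tilde u+\tilde y_a)(t)^\top\big(\tilde x(t)-\tilde x(t-h)\big)-\tilde\lambda^+(t)^\top\big(\tilde p(t)-\tilde p(t-h)\big).
$$
The left side has integral zero over $\mathbb R$. Integrating in $t$ and then against $e^{-h}dh$ yields
$$(\tilde u,q)\le-(\tilde y_a,q)-(\tilde\lambda^+,H\tilde p).$$
Plancherel's theorem gives $|(v,Hv')|\le\|Hv\|_2\|v'\|_2$. Using (14) and $\tilde x=\tilde v_a+\tilde e$, we get
$$
(\tilde u,q)\le-(\tilde y_a,H\tilde v_a)+CB^2.\tag{16}
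$$

We next bound the left side from below. If $d_i>0$, then $\|\tilde u_i\|_2$ and $\|q_i\|_2$ are both at most $CB$. If $d_i=0$, then on $[0,t_1]$,
$$
\Big(\sum_kc_{ik}\Big)u_i=\dot x_i+\sum_{k\ge2}a_{ik}\xi_{ik}=\dot q_i+q_i+\sum_{k\ge2}a_{ik}\xi_{ik}.
$$
In this case $|\tilde x_i|\lesssim B$. Therefore $\int_0^{t_1}q_i\dot q_i\ge-CB^2$ and $\int_{t_1}^\infty q_i^2=\frac12(G\tilde x_i)(t_1)^2\lesssim B^2$. Multiplying by $q_i$, integrating, and using Young's inequality, we conclude that
$$
(\tilde u,q)\ge c\|q\|_2^2-CB^2.\tag{17}
$$

*Step 3: the channel and the coordinator.* We claim that
$$
-(\tilde y_a,H\tilde v_a)\le CTB^2+CTB\|H\tilde v_a\|_2.\tag{18}
$$
Let $U,W,U_c,W_c$ be the unitary Fourier transforms of $\tilde v_a,\tilde y_a,\tilde y_c,\tilde v_c$, respectively. With $\dagger$ denoting the conjugate transpose, the left side of (18) is $-\int\operatorname{Re}(W^\dagger HU)d\omega$.

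On $|\omega|>1/T$, we have $|W|\le\sqrt2T|HW|$. By (14), this region contributes at most $CTB\|H\tilde v_a\|_2$.

On $|\omega|\le1/T$, write $H=j\omega/(1+\omega^2)+|H|^2$. The second summand contributes at most $CB\|H\tilde v_a\|_2$. It remains to bound $-\operatorname{Re}(j\omega W^\dagger U)$ from above.

The coordinator satisfies $PU_c=U_c$ and $j\omega U_c=\alpha_cPW_c+\epsilon_0$. The boundary term obeys $|\epsilon_0(\omega)|\lesssim B$. Hence
$$
\operatorname{Re}(j\omega W_c^\dagger U_c)\ge\alpha_c^{-1}\big(|\omega U_c|^2-|\epsilon_0||\omega U_c|\big)\ge-CB^2.\tag{19}
$$
By (15), there are errors $\epsilon=(\epsilon_1,\epsilon_2)$ with $\|\epsilon\|_2\lesssim B$ such that
$$
(U_c+W_c)_i=e^{-j\omega\tau_{ac,i}}(U+W)_i+\epsilon_{1,i},\qquad(U_c-W_c)_i=e^{j\omega\tau_{ca,i}}(U-W)_i+\epsilon_{2,i}.
$$
Apply the identity $2\operatorname{Re}(j\omega W^\dagger U)=\operatorname{Re}\big(j\omega(U+W)^\dagger(U-W)\big)$ at both ends of the channel. Together with (19), it gives
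$$
\begin{aligned}
-\operatorname{Re}(j\omega W^\dagger U)\le{}&\frac12\sum_i\operatorname{Re}\Big[j\omega(e^{j\omega\tau_i}-1)\overline{(U_i+W_i)}(U_i-W_i)\Big]\\
&+CB^2+C|\omega|(|U|+|W|+|\epsilon|)|\epsilon| .
\end{aligned}
$$
In the sum, the coefficient of $|U_i|^2$ is $-\frac12\omega\sin(\omega\tau_i)$. It is nonpositive because $|\omega|\tau_i\le1$. The other terms of the sum total at most $T(|\omega W|^2+|\omega W||\omega U|)$.

On this region $|\omega|\le\sqrt2|H|$. Integrating against $d\omega/(1+\omega^2)$ and using (14) proves (18).

Since $\|H\tilde v_a\|_2\le\|q\|_2+CB$, inequalities (16)–(18) give $\|q\|_2^2\lesssim TB^2+TB\|q\|_2$. Hence $\|q\|_2\lesssim TB$, which is (12) for $\nu=5$.

*Step 4: conclusion.* By (12), (14), (5), and (6), the bound $\|H\tilde v\|_2^2\lesssim T^{\nu-3}B^2$ holds for $v=\xi,\lambda,\mu,s_a,r_a$. By (15), it also holds for $r_c$ and $s_c$, and hence for $y_c=(s_c+r_c)/\sqrt2$.

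For $h\in[0,1]$, we have $|e^{j\omega h}-1|\le\sqrt5|H|$. Thus $\|\tilde v(\cdot+h)-\tilde v\|_2^2$ obeys the same bound. Each channel has length at most $T$, so Fubini's theorem gives
$$\int_T^{t_1-1}N(t)dt\lesssim T^{\nu-2}B^2.$$
Finally, $N\le8B^2$ on $[0,T]$. Letting $t_1\to\infty$ proves the lemma. $\square$

When some $d_i>0$, the output $x$ depends instantaneously on the received wave. Its pointwise convergence needs one more lemma.

**Lemma 6** Let $v:[0,\infty)\to\mathbb R^n$ be locally bounded, and let $0\le\varkappa<1$. If $|v(t)|\le\varkappa|v(t-\tau_{ac}-\tau_{ca})|+o(1)$ as $t\to\infty$, then $v(t)\to0$.

*Proof.* See the Appendix. $\square$

We can now state the main result.

**Theorem 1** Consider (4)–(7) under Assumption 1, with any design parameters and any constant delays.

(a) Both $(x,\lambda,\mu,z)(t)$ and $w(t)$ converge to one point $w^\infty\in\mathcal X^*$.

(b) For all $t>0$,
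$$\operatorname{res}(w(t))^2\le C\,T^\nu R^2/t .$$
Moreover, $t\operatorname{res}(w(t))^2\to0$.

(c) Suppose that $\operatorname{dist}(w(t),\mathcal X^*)\le\kappa\operatorname{res}(w(t))$ for all $t\ge t_0$, where $\kappa\ge1$. Then, for $t\ge t_0$,
$$|w(t)-w^\infty|^2\le CTR^2\exp\Big(-\frac{t-t_0}{C\kappa^2T^\nu}\Big).$$

*Proof.* Since $N$ is nonincreasing, Lemma 5 gives
$$
tN(t)\lesssim T^{\nu-2}V(0),\qquad tN(t)\to0.\tag{20}
$$
With (11), this proves (b).

The trajectory $w$ is bounded. By (b), it has a cluster point $w^\infty\in\mathcal X^*$. Let $X^\infty$ be the corresponding equilibrium. By (11), $\|X(t)-X^\infty\|$ tends to zero along a sequence. It is nonincreasing, so $X(t)\to X^\infty$. This proves (a), except for the convergence of $x$.

To treat $x$, fix $t$ and compare the solutions of (5) and (6) for the data $(\chi(t),r_a(t))$ and $(\chi(t),r_a^\infty)$. Their differences satisfy $\Delta x_i=d_i\Delta u_i$, $\Delta\lambda^+=\beta\Delta p$, and $\Delta y_a=\rho\Delta e$. By (8) and monotonicity, $\Theta\ge0$, and so
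$$
\Delta v_a^\top\Delta y_a\le-\sum_id_i\Delta u_i^2-\rho|\Delta e|^2\le-c\big(|\Delta v_a|^2+|\Delta y_a|^2\big).
$$
In wave variables, this reads
$$|\Delta s_a|^2-|\Delta r_a|^2\le-2c(|\Delta s_a|^2+|\Delta r_a|^2).$$
Hence $|\Delta s_a|\le\varkappa|\Delta r_a|$ for a fixed $\varkappa<1$. The continuity in Lemma 1 then gives $|s_a(t)-s_a^\infty|\le\varkappa|r_a(t)-r_a^\infty|+o(1)$.

Since $s_c=\sqrt2y_c-r_c$ and $y_c$ converges,
$$r_a(t)-r_a^\infty=-\big(s_a(t-\tau_{ac}-\tau_{ca})-s_a^\infty\big)+o(1).$$
Lemma 6 shows that $s_a\to s_a^\infty$, and thus $r_a\to r_a^\infty$. By continuity, $x\to x^\infty$.

For (c), inequality (11) gives $V(t)\lesssim\kappa^2T^2N(t)$ for $t\ge t_0$. Applying (20) to the solution restarted at $t\ge t_0$, we obtain
$$V(t+L)\le C\kappa^2T^\nu V(t)/L\qquad(L>0).$$
Thus $V$ is at least halved in each period of length $2C\kappa^2T^\nu$. If $X^*$ attains $V(t)$, then $\|X^\infty-X^*\|^2\le V(t)$ by Lemma 2. Therefore $\|X(t)-X^\infty\|^2\le4V(t)$, and (c) follows. $\square$

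Part (a) contains [1, Theorem 2]. If all $d_i=0$, the proof also gives (b) and (c) with $x$ in place of $(\xi_{i1})_i$, by the bound on $\xi_{ik}$ in Lemma 3.

**Corollary 1** Under Assumption 1, suppose that $f$ is linear or convex quadratic and $g$ is affine. Then Theorem 1(c) holds with $t_0=CT^\nu R^2/\delta^2$, where $\kappa$ and $\delta$ depend only on the problem.

*Proof.* The graph of (2) is a finite union of polyhedra. By Fact 2, $\operatorname{dist}(w,\mathcal X^*)\le(1+\kappa_0)\operatorname{res}(w)$ whenever $\operatorname{res}(w)\le\delta$. By Theorem 1(b), this condition holds from time $t_0$ on. $\square$

### 4.2 Sharpness

**Theorem 2** Fix the design parameters. Let every one-way delay equal $\tau/2$, where $\tau$ exceeds a threshold depending only on the design.

(a) Take $f=0$, $A=I$, $b=0$, and no inequality constraints. Then the error bound holds with $\kappa=\sqrt2$. For each $i$, there is a solution with $R\lesssim1$ and $\xi_{i1}(t)=e^{-\gamma t}\cos\omega t$. As $\tau\to\infty$, we have $\omega\sim\pi/\tau$ and
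$$
\gamma\sim\begin{cases}\dfrac{2\pi^2}{c_{i1}^2}\Big(d_i+\displaystyle\sum_{k\ge2}\frac{c_{ik}}{a_{ik}}\Big)\tau^{-3}&\text{if }M_i\text{ has a stable zero},\\[3mm]\dfrac{2\pi^4\rho}{c_{i1}^2\alpha_\mu^2}\,\tau^{-5}&\text{otherwise.}\end{cases}\tag{21}
$$
Consequently, $\nu$ cannot be lowered in Theorem 1(b) or (c) for any design.

(b) Let $n\ge2$. For every $t\ge\tau^3$, there are a linear program satisfying Slater's condition and a solution with $R>0$ such that
$$\operatorname{res}(w(t))^2\ge c\,\tau^3R^2/t.$$

*Proof.* (a) Here $\mathcal X^*=\{0\}$ and $y_c=0$, and (3) gives $\operatorname{res}(w(t))^2=|w(t)|^2/2$. The dynamics are linear and the coordinates decouple.

For signals proportional to $e^{st}$, the agent satisfies $v_{a,i}=-Z_iy_{a,i}$, where
$$Z_i(s)=M_i(s)+\frac{s}{\rho s+\alpha_\mu}.$$
The function $Y=1/Z_i$ is analytic near $0$, with $Y(0)=0$. By (6), $s_{a,i}=\frac{1-Y}{1+Y}r_{a,i}$ and $s_c=-r_c$. Hence a mode exists whenever
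$$
\tau s+\Lambda(s)=j\pi,\qquad\Lambda:=\log\frac{1+Y}{1-Y}.
$$
For large $\tau$, the map $s\mapsto(j\pi-\Lambda(s))/\tau$ is a contraction of a small fixed disc about $0$. Its fixed point is $s=-\gamma+j\omega=j\pi/\tau+O(\tau^{-2})$.

Taking real parts gives $\gamma(\tau+O(1))=\operatorname{Re}\Lambda(j\omega)$. On the imaginary axis,
$$
\operatorname{Re}\Lambda=\tfrac12\log\Big(1+\frac{4\operatorname{Re}Y}{|1-Y|^2}\Big)\sim\frac{2\omega^2}{c_{i1}^2}\operatorname{Re}Z_i,
$$
$$
\operatorname{Re}Z_i(j\omega)=d_i+\sum_{k\ge2}\frac{c_{ik}a_{ik}}{a_{ik}^2+\omega^2}+\frac{\rho\omega^2}{\alpha_\mu^2+\rho^2\omega^2}.
$$
These formulas give (21).

Normalize the mode by $\xi_{i1}=e^{st}$ and take its real part, also as the initial history. All amplitudes are $O(1)$, so $R\lesssim1$. Choose $i$ so that $\gamma$ has order $\tau^{-\nu}$. This rules out a smaller exponent in Theorem 1(c). At the first multiple $t$ of $\pi/\omega$ after $1/\gamma$, we have $t\operatorname{res}(w(t))^2\ge c\tau^\nu$. This rules out a smaller exponent in Theorem 1(b).

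(b) For small $\varphi>0$, take $f=-x_2$, $g=x_2$, and let $C_E$ be the line spanned by $(\cos\varphi,\sin\varphi,0,\dots,0)$. Slater's condition holds, and the unique solution is $w^*=(0,1,0,0)$. We keep the coordinates $i\ge3$ at zero.

Near the equilibrium $p=x_2$, so the dynamics are linear and $\Theta=0$. For exponential deviations, $v_{a,i}=-Z_iy_{a,i}$, with $Z_1$ as in (a) and
$$Z_2=\Big(\frac1{M_2}+\beta+\frac{\alpha_\lambda\beta}{s}\Big)^{-1}+\frac{s}{\rho s+\alpha_\mu}=O(|s|).$$
Therefore
$$s_a=\big(\operatorname{diag}(1,-1)+O(|s|)\big)r_a,\qquad s_c=\Big(\frac{\alpha_c-s}{\alpha_c+s}P-(I-P)\Big)r_c.$$
The characteristic equation is $\det(e^{s\tau}I-Q+O(|s|))=0$. Here the remainder is analytic and uniform in $\varphi$, and $Q=\operatorname{diag}(1,-1)(2P-I)$ is a rotation with eigenvalues $e^{\pm2j\varphi}$.

Put $s=\varphi\sigma/\tau$. As $(\varphi,1/\tau)\to0$, the determinant divided by $\varphi^2$ tends to $\sigma^2+4$, uniformly on $|\sigma-2j|\le1$. By Rouché's theorem, there is a root with $0<|s|\le3\varphi/\tau$ whenever $\varphi\le\varphi_0$ and $\tau\ge\tau_0$. These thresholds depend only on the design.

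Normalize the mode so that $s_a$ has amplitude of norm one. All amplitudes are then $O(1)$. Those of $e$, $u$, $p$, and $\xi_{ik}$ for $k\ge2$ are $O(|s|)$. The amplitude of $w$ is at least $c$, because $|v_a|^2+|y_a|^2=|s_a|^2+|r_a|^2\ge1$. The squared norm of the initial deviation $X(0)-X^*$ lies between $c\tau$ and $C\tau$.

Adding (9) for the real and imaginary parts shows that $\gamma=-\operatorname{Re}s$ satisfies
$$0\le\gamma\lesssim|s|^2/\tau\lesssim\varphi^2/\tau^3.$$
Choose $\varphi=\varphi_0(\tau^3/t)^{1/2}$, so that $\gamma t\lesssim1$. Scale the mode down so that it stays in the linear region and $|w-w^*|<1/2$. Its real part or its imaginary part then gives a solution with $|w(t)-w^*|\ge cR>0$.

Let $(w',\zeta')$ attain (3) at $w(t)$, and write $\zeta'=(\zeta'_1,\dots,\zeta'_4)$ in the blocks of (2). Since $|w'-w(t)|\le|w(t)-w^*|<1/2$, we have $\lambda'>0$. With $\mathbf e_2$ the second unit vector, it follows that
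$$\zeta'_1=(\lambda'-1)\mathbf e_2+\mu',\quad\zeta_2'=-x_2',\quad\zeta_3'=z'-x',\quad P\zeta_4'=-P\mu'.$$
Thus $|z'|\sin\varphi=|z_2'|\le2|\zeta'|$ and $|\lambda'-1|\sin\varphi=|P(\zeta_1'+\zeta_4')|\le2|\zeta'|$. Hence $|w'-w^*|\lesssim|\zeta'|/\varphi$, and so
$$\operatorname{res}(w(t))\ge c\varphi|w(t)-w^*|\ge c\varphi R.$$
This is the claim. $\square$

**Remark 1** For $\nu=3$, Theorems 1(b) and 2(b) match jointly in $\tau$ and $t$. For $\nu=5$, we have shown that Theorem 1(b) is attained at times of order $\tau^5$. We do not claim that it is attained at all later times.

### 4.3 Time-Weighted Scattering

Theorem 2 concerns constant gains chosen independently of the delay. We now show that a time-dependent weight avoids this limitation.

Put $\theta(t)=(1+t)^2$ and $\varepsilon=\dot\theta/\theta=2/(1+t)$. Each party multiplies what it sends by $\theta(t)$, divides what it receives by $\theta(t)$, and pulls its state toward $\chi^\circ=(0,0,0,A^+b)$. That is, (4) and (7) become
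$$
\dot\chi=F-\varepsilon(\chi-\chi^\circ),\qquad r_c(t)=\frac{(\theta s_a)(t-\tau_{ac})}{\theta(t)},\qquad r_a(t)=\frac{(\theta s_c)(t-\tau_{ca})}{\theta(t)}.\tag{22}
$$
We take $\chi(0)=\chi^\circ$ and $s_a=s_c=0$ for $t<0$. Neither party uses the values of the delays.

**Theorem 3** Consider (5), (6), and (22) under Assumption 1, with any design parameters and any constant delays. For all $t\ge0$ and $w^*\in\mathcal X^*$,
$$\operatorname{res}(w(t))\le C\,T\,|w^*|/(1+t).$$

*Proof.* Let $\hat X(t)$ consist of $\chi(t)-\chi^\circ$ and the weighted waves $\sigma\mapsto(\theta s)(t+\sigma)/\theta(t)$, with the norm of Section 3. Then $\hat X(0)=0$.

Consider two solutions of (22) with weights $\theta_1,\theta_2$ and $\varepsilon_i=\dot\theta_i/\theta_i$. In the computation of Lemma 2, the anchor terms and the derivatives of $1/\theta_i(t)$ add one inner product:
$$
\frac d{dt}\|\Delta\hat X\|^2=-2\Theta-2D-2\big\langle\Delta\hat X,\ \varepsilon_1\hat X_1-\varepsilon_2\hat X_2\big\rangle.\tag{23}
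$$
The equilibrium for $w^*$ is a solution with constant weight. Its state $\hat X^*$ has norm $B\lesssim\sqrt T|w^*|$. By (23),
$$\frac d{dt}\|\hat X-\hat X^*\|^2\le-\varepsilon\big(\|\hat X-\hat X^*\|^2-B^2\big).$$
Hence $\|\hat X\|\le2B$. With this bound, global existence follows as in Lemma 1.

For $h\in[0,1]$, put $E_h(t)=\|\hat X(t+h)-\hat X(t)\|^2$. Since $0\le\varepsilon(t)-\varepsilon(t+h)\le2/(1+t)^2$, equation (23) gives
$$
\dot E_h+2\Theta_h\le-\frac{4E_h}{1+t}+\frac{8B\sqrt{E_h}}{(1+t)^2}\le-\frac{3E_h}{1+t}+\frac{16B^2}{(1+t)^3}.
$$
Thus $\frac{d}{dt}\big((1+t)^3E_h\big)\le16B^2$. As $E_h(0)\le4B^2$, we obtain
$$E_h(t)\le\frac{16B^2}{(1+t)^2},\qquad\int_t^\infty\Theta_h\le\frac{12B^2}{(1+t)^2}.$$

It remains to check (10) with $\eta=CB/(1+t)$. The third condition has just been shown. The first follows from the bound on $E_h$ and from $\langle F\rangle=\chi(t+1)-\chi(t)+\langle\varepsilon(\chi-\chi^\circ)\rangle$.

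For the second, consider a scalar channel with delay $\vartheta$, input $v$, and output $r$. The quantity $J(t)=\theta(t)^{-1}\int_{t-\vartheta}^t\theta v$ is a linear functional of $\hat X(t)$ of norm at most $\sqrt T$. It satisfies $\dot J=v-r-\varepsilon J$. Therefore
$$|\langle v-r\rangle|=|J(t+1)-J(t)+\langle\varepsilon J\rangle|\lesssim\sqrt TB/(1+t).$$
Lemma 3 now gives the result. $\square$

## 5. Application: Environmental-Monitoring Problem

The example in [1] matches robots to targets by minimizing the total distance over doubly stochastic matrices. This is a linear program with a nonempty compact feasible set, so Assumption 1 and Corollary 1 apply.

Fix the positions, the design, and the initial state, and start with empty channels. Then $w(t)$ stays within distance $\epsilon\le1/2$ of a primal-dual solution after time
$$O\big(T^\nu\log(T/\epsilon)\big).$$
This holds even if the optimal matching is not unique, and even if every $M_i$ is a pure integrator.

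The persistent oscillation in case (C3) of [1] does not conflict with this conclusion. That experiment used the algorithm of [2], whose dual dynamics differ from (4) and (5).

## 6. Conclusion

Under constant delays, the continuous-time ADMM of [1] converges for all finite convex data that admit a primal-dual solution. Stable zeros are not needed for convergence. They lower the sharp delay exponent from five to three, both in the residual bound and in the exponential rate under an error bound. A time-weighted variant has residual $O(T/t)$. Time-varying delays are not covered, because the proofs compare a solution with its own time shifts.

## Appendix: Proof of Lemmas

**Proof of Lemma 1.** Put $\Phi(x,\lambda)=f(x)+|\max(0,\lambda+\beta g(x))|^2/(2\beta)$, so that $\partial_x\Phi=\partial f+\sum_l\lambda_l^+\partial g_l$. Suppose that $y_a=\Gamma x+y_0$ with $\Gamma$ positive diagonal. The conditions on $(x,u)$ in (5) are then the optimality conditions for minimizing
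$$
\Phi(x,\lambda)+\tfrac12x^\top\Gamma x+y_0^\top x+\sum_{d_i>0}\frac{(x_i-\sum_k\xi_{ik})^2}{2d_i}
$$
subject to $x_i=\sum_k\xi_{ik}$ whenever $d_i=0$.

The objective is jointly continuous and uniformly strongly convex in $x$. Hence $x$ is a continuous function of $(\xi,\lambda,y_0)$. The admissible $u$ form a nonempty compact convex set. As a function of these parameters, this set is locally bounded and has a closed graph.

Equations (5) and (6) give $y_a=(\mu+\rho x-\sqrt2\rho r_a)/(1+\rho)$, which has the required form. This proves the continuity statement.

For existence, we work on successive intervals shorter than every positive one-way delay. There are three cases for coordinate $i$.

- If $\tau_{ca,i}>0$, then $r_{a,i}$ is known from the past.
- If $\tau_{ca,i}=0<\tau_{ac,i}$, then $r_{a,i}=\sqrt2y_{c,i}-r_{c,i}$, with $r_{c,i}$ known.
- If $\tau_i=0$, then $v_{a,i}=y_{c,i}$, so $y_{a,i}=\mu_i+\rho(x_i-y_{c,i})$.

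In all cases $y_a=\Gamma x+y_0$, where $y_0$ is a linear function of $\chi$ plus a known bounded Borel signal. Also $v_{c,i}=\sqrt2r_{c,i}-y_{c,i}$, where $r_{c,i}$ is either known or equal to $s_{a,i}(t)$.

Thus (4) is a differential inclusion with nonempty compact convex values. It is measurable in $t$, upper semicontinuous in $\chi$, and bounded on bounded sets. Such an inclusion has a solution, which continues as long as it stays bounded [22, §7]. Lemma 2, whose proof does not use global existence, gives boundedness and uniqueness. $\square$

**Proof of Lemma 2.** The two expressions for $\Theta$ agree because $P\Delta y_c=\Delta y_c$. Its sign follows from (8) and Fact 1. By (4)–(7), the parts of $\frac12\|\Delta X\|^2$ have the following derivatives:
$$
\begin{aligned}
\xi:&\quad\Delta x^\top\Delta u-\sum_id_i\Delta u_i^2-\sum_{i,k}\frac{a_{ik}}{c_{ik}}\Delta\xi_{ik}^2,\\
\lambda:&\quad\Delta p^\top\Delta\lambda^+-\beta|\Delta p|^2,\\
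\mu:&\quad\Delta y_a^\top(\Delta x-\Delta v_a)-\rho|\Delta e|^2,\\
y_c:&\quad\Delta y_c^\top\Delta v_c,\\
\text{waves}:&\quad\tfrac12\big(|\Delta s_a|^2-|\Delta r_c|^2+|\Delta s_c|^2-|\Delta r_a|^2\big)=\Delta y_a^\top\Delta v_a-\Delta y_c^\top\Delta v_c .
\end{aligned}
$$
Their sum is $-\Theta-D$. $\square$

**Proof of Lemma 3.** The bound on $\langle F\rangle$ shows that $\langle u\rangle$, $\langle p\rangle$, $\langle e\rangle$, and $P\langle v_c\rangle$ have norm at most $C\eta$. The same then holds for $\langle\xi_{ik}\rangle$ and $\xi_{ik}(t)$ when $k\ge2$. Hence $|\langle w^+\rangle-w(t)|\lesssim\eta$.

By (6),
$$\sqrt2(v_a-y_c)=(s_a-r_c)-(s_c-r_a),\qquad\sqrt2(y_a-v_c)=(s_a-r_c)+(s_c-r_a).$$
So $\langle v_a-y_c\rangle$ and $\langle y_a-v_c\rangle$ have norm at most $C\sqrt T\eta$. This gives the asserted bound on the averaged waves, and also $|\langle\zeta\rangle|\lesssim\sqrt T\eta$.

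The covariance of $\zeta$ and $w^+$ on $[t,t+1]$ is
$$
\Sigma:=\big\langle(\zeta-\langle\zeta\rangle)^\top(w^+-\langle w^+\rangle)\big\rangle=\int_0^1\!\!\int_t^{t+1-h}\Theta_h(\sigma)\,d\sigma\,dh\le\eta^2 .
$$
By Fact 1, there is $\zeta'\in K(w')$ with $w'+\zeta'=\langle w^+\rangle+\langle\zeta\rangle$. Monotonicity and (8) give
$$
0\le\big\langle(\zeta-\zeta')^\top(w^+-w')\big\rangle=\Sigma-|\langle w^+\rangle-w'|^2 .
$$
Therefore $|\langle w^+\rangle-w'|=|\langle\zeta\rangle-\zeta'|\le\eta$. Substituting $(w',\zeta')$ into (3) gives $\operatorname{res}(w(t))\lesssim\sqrt T\eta$. $\square$

**Proof of Lemma 6.** Given $\epsilon>0$, choose $t_0\ge T$ such that the $o(1)$ term is at most $\epsilon$ for $t\ge t_0$. Redefine $v=0$ before $t_0-T$, and let $b_0=\sup_{t\le t_0}|v(t)|$. Then, for all real $t$,
$$|v(t)|\le\varkappa|v(t-\tau_{ac}-\tau_{ca})|+\epsilon+b_01_{t<t_0}.$$
Fix $t$. For $l\ge0$, define
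$$S_l^2=\sum_{k\in\mathbb Z_{\ge0}^n,\ k_1+\dots+k_n=l}\Big|v\Big(t-\sum_ik_i\tau_i\Big)\Big|^2.$$
The sum has at most $(l+1)^n$ terms. Delaying component $i$ by $\tau_i$ increases $k_i$ by one, and this map on multi-indices is injective. Minkowski's inequality therefore gives
$$
S_l\le\varkappa S_{l+1}+(l+1)^{n/2}\big(\epsilon+b_01_{lT>t-t_0}\big).
$$
Since $v$ is bounded on $(-\infty,t]$, we have $\varkappa^lS_l\to0$. Iterating, we obtain
$$
|v(t)|=S_0\le\sum_{l\ge0}\varkappa^l(l+1)^{n/2}\big(\epsilon+b_01_{lT>t-t_0}\big).
$$
Letting $t\to\infty$ and then $\epsilon\to0$ proves the lemma. $\square$
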